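\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{A short proof of sparse recovery for Wigner-D expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reconstruction of an $s$-sparse combination of $N$ Wigner-D functions from random samples. Bangun, Behboodi and Mathar showed that $\ell_1$-minimization is stable and robust with $O(N^{1/6}s\log^3(s)\log(N))$ samples. Their proof rests on the Haagerup--Schlichtkrull inequality for Jacobi polynomials and on the Restricted Isometry Property (RIP) of Bounded Orthonormal Systems (BOS). We give a short elementary proof that assumes neither. The bound on the Wigner-D functions follows from Cauchy's formula and log-concavity, without saddle points, gamma function estimates or case distinctions. The RIP is replaced by a one-sided inequality, proved by comparing level sets, without chaining. The argument also lowers $\log^3(s)$ to $\log^2(2s)$.
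\end{abstract}

\section{Introduction}
Suppose that a function is a combination of $N$ orthonormal functions and that only $s$ of its coefficients are significant. Compressed sensing asks how many samples are needed to find these coefficients by Basis Pursuit, that is, by minimizing the $\ell_1$-norm subject to the data. The usual answer has two stages: one shows that the sampling matrix has the RIP, and then that the RIP implies recovery \cite{FR}.

For a system bounded by a constant $K$, the first stage has a long history. After the work of Cand\`es and Tao \cite{CT} and of Rudelson and Vershynin \cite{RV}, the order $s\log^3(s)\log(N)$ was reached in \cite{CGV}. Building on Bourgain \cite{Bou}, Haviv and Regev \cite{HR} obtained $s\log^2(s)\log(N)$ by an elementary chaining argument. For general sampling measures and general $K$, the bound of \cite{BDJR} has order $K^2s\log^2(K^2s)\log(N)$. Burstein, Iosevich and Krause \cite{BIK} recently removed another logarithm for unitary matrices whose entries have equal modulus.

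Special functions are often unbounded as the degree grows. Rauhut and Ward dealt with this by weighting the functions and changing the sampling measure \cite{RW1,RW2}; see also \cite{BDWZ}. Bangun, Behboodi and Mathar \cite{BBM} applied this preconditioning to the Wigner-D functions on $\mathrm{SO}(3)$. They found $K^2=O(N^{1/6})$ and deduced recovery from $O(N^{1/6}s\log^3(s)\log(N))$ samples. Their argument, which also appears in \cite{BBM2}, is brief because it quotes three results: the inequality of Haagerup and Schlichtkrull \cite{HS}, the RIP theorem for BOS, and the recovery theorem for RIP matrices. The first two contain nearly all the work. Finer bounds on Jacobi polynomials are now available \cite{Kra,BL,Li}, but \cite{Kra} excludes small parameters, and \cite{BL,Li} use estimates from \cite{HS} as input.

In this work we prove the theorem of \cite{BBM} without any of these three results. About Wigner-D functions we assume only their orthonormality and Rodrigues' formula. There are two simplifications.

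The first concerns the bound $K$. As in \cite{HS}, we apply Cauchy's formula to Rodrigues' formula on a circle and use the log-concavity of the modulus of the integrand. In \cite{HS} the radius is found from the saddle points, and the ensuing estimates take a proposition and eight lemmas, even for integer parameters. We leave the radius free. The integrand and the normalization are then square roots of two Bernstein polynomials, and it is enough to know the integrals of these polynomials. The best radius is never computed.

The second concerns the sampling. It is well known that recovery needs only a lower bound of restricted eigenvalue type \cite{KT,BRT}. We obtain it by integrating an inequality between true and empirical tail probabilities, an idea used by Koltchinskii and Mendelson \cite{KM}. At each level we apply Maurey's empirical method \cite{Pis} with a number of terms that depends on the level. This comes from \cite{Bou,HR}, and \cite{HR} is the closest earlier proof. There the approximants of different levels are assembled into one decomposition of the function. Here each level is treated alone, by two set inclusions. To keep $K$ out of the logarithms, we use moments of order $\log s$, as in \cite{CGV}, and we bound the variance in Maurey's method by the empirical column norms, as in \cite{Oli,LM}.

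Section \ref{sec:Background} contains the definitions and three classical lemmas. Section \ref{sec:Main} states the results, Section \ref{sec:Num} tests the bound on an explicit family, and Section \ref{sec:Concl} concludes. The appendix contains the complete proofs of the results.

\subsection{Notation}
Bold letters denote vectors and matrices, and $[N]=\{1,\dots,N\}$. Logarithms without a base are natural. We write $[w^\alpha]F$ for the coefficient of $w^\alpha$ in a polynomial $F$, and $\nu F$ for the integral of a function $F$ against a measure $\nu$. The $\ell_1$-distance from $\mathbf g$ to the vectors with at most $s$ non-zero entries is $\sigma_s(\mathbf g)_1$.

\section{Definitions and Background}\label{sec:Background}
\subsection{Wigner-D Functions}
We use the normalization of \cite{BBM}.

\begin{definition}
For integers $l\ge0$ and $-l\le k,n\le l$, put $\mu=\abs{k-n}$, $\lambda=\abs{k+n}$ and $\alpha=l-\max(\abs k,\abs n)$, so that $2l=2\alpha+\mu+\lambda$. In terms of the Jacobi polynomial $P_\alpha^{(\mu,\lambda)}$, the Wigner-d function is
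\[
\mathrm d_l^{k,n}(\cos\theta)=\pm\sqrt\gamma\,\sin^\mu\Big(\frac\theta2\Big)\cos^\lambda\Big(\frac\theta2\Big)P_\alpha^{(\mu,\lambda)}(\cos\theta),
\qquad
\gamma=\binom{2l}{\alpha+\mu}\Big/\binom{2l}{\alpha}.
\]
The sign depends only on $k,n$ and plays no role here. For $\theta\in[0,\pi]$ and $\phi,\chi\in[0,2\pi)$, the Wigner-D function is
\[
\mathrm D_l^{k,n}(\theta,\phi,\chi)=\sqrt{\frac{2l+1}{8\pi^2}}\;e^{-\ii k\phi}\,\mathrm d_l^{k,n}(\cos\theta)\,e^{-\ii n\chi}.
\]
\end{definition}

The Wigner-D functions are orthonormal for $\sin\theta\dd\theta\dd\phi\dd\chi$. There are $N=B(2B-1)(2B+1)/3$ of them with degree $l<B$. We need the following classical formula.

\begin{lemma}[Wigner-d functions as coefficients]\label{lem:coef}
Let $0<\theta<\pi$, $a=\sin(\theta/2)$ and $b=\cos(\theta/2)$. Then
\[
\mathrm d_l^{k,n}(\cos\theta)=\pm\sqrt\gamma\;[w^\alpha]\,(a-bw)^{\alpha+\mu}(b+aw)^{\alpha+\lambda}.
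\]
\end{lemma}
\begin{proof}
Rodrigues' formula \cite[(4.3.1)]{Sze} says that
\[
(1-x)^\mu(1+x)^\lambda P_\alpha^{(\mu,\lambda)}(x)=(-2)^{-\alpha}\,[z^\alpha]\,(1-x-z)^{\alpha+\mu}(1+x+z)^{\alpha+\lambda}.
\]
Substitute $1-x=2a^2$, $1+x=2b^2$ and $z=2abw$, and divide by $(2a)^\mu(2b)^\lambda$.
\end{proof}

\subsection{Random Sampling of a BOS}
\begin{definition}
A BOS with bound $K$ is a family $\psi_1,\dots,\psi_N$ of complex functions, orthonormal for a probability measure $\nu$, with $\abs{\psi_j}\le K$ everywhere. Given independent samples $\xi_1,\dots,\xi_m$ from $\nu$, its sampling matrix is $\boldsymbol\Psi=(\psi_j(\xi_i))_{i\in[m],j\in[N]}$. The empirical measure is $\nu_m=\frac1m\sum_i\delta_{\xi_i}$.
\end{definition}

We use two textbook inequalities, whose proofs we recall.

\begin{lemma}[Chernoff]\label{lem:chernoff}
If $0\le F\le1$, then $\E\, e^{\frac m2(\nu F-2\nu_mF)}\le1$ and $\E\, e^{m(\nu_mF-2\nu F)}\le1$.
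\end{lemma}
\begin{proof}
We have $\nu e^{-F}\le1-\nu F/2\le e^{-\nu F/2}$ and $\nu e^{F}\le1+2\nu F\le e^{2\nu F}$. Take $m$-th powers.
\end{proof}

\begin{lemma}[Marcinkiewicz--Zygmund]\label{lem:moment}
Let $X_1,\dots,X_r$ be independent copies of a bounded complex random variable $X$. For every integer $q\ge1$,
\[
\E\,\abs[\Big]{\frac1r\sum_{i}X_i-\E X}^{2q}\le\Big(\frac{4q}{r}\Big)^q\,\E\abs X^{2q}.
\]
\end{lemma}
\begin{proof}
By symmetrization, the left side is at most $(2/r)^{2q}\,\E\abs{\sum_i\varepsilon_iX_i}^{2q}$, with independent random signs $\varepsilon_i$. Expanding the power shows that this can only increase if each $X_i$ is replaced by $\abs{X_i}$ and the signs by independent standard Gaussians. The expectation then equals $(2q-1)!!\;\E(\sum_i\abs{X_i}^2)^q\le q^qr^q\,\E\abs X^{2q}$.
\end{proof}

\section{Main Results}\label{sec:Main}
The first proposition supplies the bound $K$. It is proved in Appendix \ref{app:wigner}.

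\begin{proposition}[Bound for Wigner-D functions]\label{prop:wigner}
For all $l,k,n$ and all $\theta\in[0,\pi]$,
\begin{equation}\label{eq:HS}
\sin\theta\;\mathrm d_l^{k,n}(\cos\theta)^2\le\frac{8}{\sqrt{\pi(2l+1)}}.
\end{equation}
Consequently, the $N$ functions $(4\pi^3\sin\theta)^{1/2}\,\mathrm D_l^{k,n}$ with $l<B$ form a BOS with $K^2=10N^{1/6}$ for the product measure $\mathrm d\nu=(4\pi^3)^{-1}\dd\theta\dd\phi\dd\chi$.
\end{proposition}

Inequality \eqref{eq:HS} is the Haagerup--Schlichtkrull inequality for Wigner-d functions. After taking square roots, its constant is below $2.13$. The constant obtained for integer parameters in \cite{HS} is $2\cdot168^{1/4}\approx7.2$.

The second proposition takes the place of the RIP. It is proved in Appendix \ref{app:lower}.

\begin{proposition}[Lower bound for a sampled BOS]\label{prop:lower}
Consider a BOS with bound $K$ and an integer $R\ge4$. If
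\[
m\ge26\,K^2R\log^2(R)\log(4N),
\]
then, with probability at least $1-e^{-m/(K^2R)}$,
\begin{equation}\label{eq:lower}
\norm{\mathbf x}_2\le\sqrt{\frac{18}{m}}\,\norm{\boldsymbol\Psi\mathbf x}_2+\frac{18}{\sqrt R}\,\norm{\mathbf x}_1
\qquad\text{for all }\mathbf x\in\mathbb C^N.
\end{equation}
\end{proposition}

It matters that $K$ does not occur inside the logarithms. For $K^2$ of order $N^{1/6}$, the factor $\log^2(K^2s)$ in \cite{BDJR} has order $\log^2(N)$, which exceeds $\log^3(s)$ when $s$ is small.

The recovery theorem follows from the two propositions in a few lines, given in Appendix \ref{app:main}.

\begin{theorem}[Sparse recovery of Wigner-D expansions]\label{thm:main}
There are universal constants $C,c>0$ with the following property. Draw $m$ points $(\theta_i,\phi_i,\chi_i)$ independently from the product measure $\nu$. Let $\mathbf A\in\mathbb C^{m\times N}$ have the entries $\mathrm D_l^{k,n}(\theta_i,\phi_i,\chi_i)$, $l<B$, and let $\mathbf P=\operatorname{diag}\big((\sin\theta_i)^{1/2}\big)$. Let $s\ge1$ be an integer with
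\begin{equation}\label{eq:m}
m\ge C\,N^{1/6}\,s\log^2(2s)\log(2N).
\end{equation}
Then, with probability at least $1-\exp\big(-cm/(N^{1/6}s)\big)$, the following holds simultaneously for all $\mathbf g\in\mathbb C^N$, all $\epsilon\ge0$ and all $\mathbf y=\mathbf A\mathbf g+\boldsymbol\eta$ with $\norm{\boldsymbol\eta}_\infty\le\epsilon$. Every solution $\mathbf g^\#$ of
\[
\min\norm{\mathbf z}_1\quad\text{subject to}\quad\norm{\mathbf{PAz}-\mathbf{Py}}_2\le\sqrt m\,\epsilon
\]
satisfies
\[
\norm{\mathbf g-\mathbf g^\#}_2\le\frac{\sigma_s(\mathbf g)_1}{\sqrt s}+190\,\epsilon.
\]
In particular, $\mathbf g^\#=\mathbf g$ if $\mathbf g$ is $s$-sparse and $\epsilon=0$.
\end{theorem}

\begin{remark}
The main theorem of \cite{BBM} asserts this error bound, with unspecified universal constants, for $m\ge C^*N^{1/6}s\log^3(s)\log(N)$ and with probability at least $1-N^{-c'\log^3(s)}$. It is contained in Theorem \ref{thm:main}. Indeed, for $s,N\ge2$ we have $\log^2(2s)\log(2N)\le12\log^3(s)\log(N)$. So their hypothesis with $C^*=12C$ implies \eqref{eq:m}, and our failure probability is then at most $N^{-cC^*\log^3(s)}$. For $s=1$ or $N=1$ their probability bound is zero and there is nothing to prove.
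\end{remark}

\section{Numerical Example}\label{sec:Num}
The loss in \eqref{eq:HS} can be checked by hand on the family $k=l$, $n=0$ at $\theta=\pi/2$. Here $\alpha=0$ and $\mu=\lambda=l$, so
\[
\sqrt{2l+1}\,\sin\theta\;\mathrm d_l^{l,0}(\cos\theta)^2=\sqrt{2l+1}\,\binom{2l}{l}4^{-l}.
\]
For $l=0,\dots,4$ the values, to three decimals, are $1$, $0.866$, $0.839$, $0.827$ and $0.820$. They tend to $\sqrt{2/\pi}\approx0.798$, while \eqref{eq:HS} gives the upper bound $8/\sqrt\pi\approx4.514$. Thus the power of $2l+1$ is optimal, as noted in \cite[Remark 4.4]{HS}. For recovery experiments and the application to antenna measurements we refer to \cite{BBM}.

\section{Conclusion and Discussion}\label{sec:Concl}
The recovery theorem for Wigner-D expansions follows from one Cauchy estimate and one comparison of level sets. The guarantee is uniform in the signal and the noise, and it needs one factor $\log(s)$ less than in \cite{BBM}.

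Part of the economy comes from proving only what the theorem uses. We do not treat the non-integer Jacobi parameters covered by \cite{HS}. Nor do we prove a two-sided RIP, which is a step in the proof in \cite{BBM} but is not part of the statement. We leave open whether the method of \cite{BIK} can remove a further logarithm for Wigner-D functions.

\appendix
\section{Appendix}
\subsection{Proof of Proposition \ref{prop:wigner}}\label{app:wigner}
We may assume $0<\theta<\pi$. Write $d=\mathrm d_l^{k,n}(\cos\theta)$ and $M=2l$. By the beta integral, each Bernstein polynomial
\[
p_j(x)=\binom Mj x^j(1-x)^{M-j},\qquad 0\le j\le M,
\]
has integral $1/(M+1)$ over $[0,1]$. Put $h=\sqrt{p_{\alpha+\mu}}$ on $[0,1]$.

\medskip\noindent\emph{Step 1: Cauchy's estimate.}
Fix $\beta\in(0,\pi/2)$. With $a,b$ as in Lemma \ref{lem:coef}, on the circle $w=e^{\ii\tau}\tan\beta$ we have
\[
\abs{a-bw}^2\cos^2\beta=x(\tau),\qquad\abs{b+aw}^2\cos^2\beta=1-x(\tau),
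\]
where
\[
x(\tau)=a^2\cos^2\beta+b^2\sin^2\beta-\rho\cos\tau,\qquad\rho=\sin\theta\sin\beta\cos\beta.
\]
In particular $0\le x(\tau)\le1$. Cauchy's formula for the coefficient in Lemma \ref{lem:coef} gives
\[
\abs d\le\frac{\sqrt\gamma}{\tan^\alpha\beta\,\cos^M\beta}\cdot\frac1\pi\int_0^\pi x(\tau)^{\frac{\alpha+\mu}2}\big(1-x(\tau)\big)^{\frac{\alpha+\lambda}2}\dd\tau.
\]
Since $\gamma=\binom M{\alpha+\mu}/\binom M\alpha$, this says that
\begin{equation}\label{eq:cauchy}
d^2\,p_\alpha(\sin^2\beta)\le\frac{I^2}{\pi^2},\qquad\text{where }I=\int_0^\pi h(x(\tau))\dd\tau.
\end{equation}

\noindent\emph{Step 2: the integral.}
Let $H=h(x_0)$ be the maximum of $h$. The inequality of arithmetic and geometric means gives $h(x_0)h(x)\le p_{\alpha+\mu}\big(\frac{x_0+x}2\big)$. Integrating in $x$, we get $H\int_0^1h\le2/(M+1)$.

Write $I^2$ as a double integral in $\tau,\tau'$. By symmetry, it is twice the integral over the region $\sin\tau'\le\sin\tau$. For fixed $\tau$, the set of these $\tau'$ has length $2\arcsin(\sin\tau)\le\pi\sin\tau$. As $x'(\tau)=\rho\sin\tau$, we obtain
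\begin{equation}\label{eq:I}
I^2\le2\pi H\int_0^\pi h(x(\tau))\sin\tau\dd\tau\le\frac{2\pi H}{\rho}\int_0^1h(x)\dd x\le\frac{4\pi}{(M+1)\rho}.
\end{equation}

\noindent\emph{Step 3: the radius.}
By \eqref{eq:cauchy} and \eqref{eq:I}, for every $\beta\in(0,\pi/2)$,
\begin{equation}\label{eq:Q}
Q(\beta)\,d^2\sin\theta\le\frac8\pi,\qquad\text{where }Q(\beta)=2(M+1)\,p_\alpha(\sin^2\beta)\sin\beta\cos\beta.
\end{equation}
The substitution $x=\sin^2\beta$ shows that $\int_0^{\pi/2}Q=1$. The function $Q$ vanishes at both endpoints, so it has an interior maximum point $\beta_0$. Moreover,
\[
(\log Q)''(\beta)=-\frac{2\alpha+1}{\sin^2\beta}-\frac{2(M-\alpha)+1}{\cos^2\beta}\le-2(M+1).
\]
Hence $Q(\beta)\le Q(\beta_0)e^{-(M+1)(\beta-\beta_0)^2}$, and integration gives $Q(\beta_0)\ge\sqrt{(M+1)/\pi}$. Taking $\beta=\beta_0$ in \eqref{eq:Q} proves \eqref{eq:HS}.

Finally, the functions $(4\pi^3\sin\theta)^{1/2}\,\mathrm D_l^{k,n}$ are orthonormal for $\nu$, because $4\pi^3\sin\theta\dd\nu=\sin\theta\dd\theta\dd\phi\dd\chi$. For $l<B$ we have $(2l+1)^3\le6N$, so their squared modulus is
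\[
\frac\pi2(2l+1)\,d^2\sin\theta\le4\sqrt{\pi(2l+1)}\le4\sqrt\pi\,(6N)^{1/6}\le10N^{1/6}.\tag*{\qedsymbol}
\]

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}
Let $\mathcal A=\{\pm\psi_j,\pm\ii\psi_j:j\in[N]\}$. Let $\mathcal A_r$ be the set of averages of $r$ elements of $\mathcal A$, with repetitions allowed, so that $\abs{\mathcal A_r}\le(4N)^r$. Put $q=\lceil\log_4R\rceil\le\log_2R$. For a level $t\in(0,K]$ define
\[
r(t)=\min\Big\{R,\Big\lceil\frac{16qK^2}{t^2}\Big\rceil\Big\},
\qquad
\Delta_t=\max_{u\in\mathcal A_{r(t)}}\Big(\nu\{\abs u>2t\}-2\nu_m\{\abs u>2t\}\Big).
\]
Let $\bar r$ be the mean of $r(t)$ for the probability measure $2t\dd t/K^2$ on $(0,K]$. Substituting $v=t^2/K^2$ and splitting the integral at $v=1/R$, we find
\[
\bar r\le\int_0^1\min\Big\{R,\frac{17q}v\Big\}\dd v\le1+17q\log R\le26\log^2(R)-1.
\]

\noindent\emph{Step 1: the good event.}
We claim that, with the stated probability,
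\begin{equation}\label{eq:good}
\Delta:=\int_0^K\Delta_t\,2t\dd t\le\frac4R\qquad\text{and}\qquad\max_{j\in[N]}\nu_m\abs{\psi_j}^2\le3.
\end{equation}
Apply the first bound of Lemma \ref{lem:chernoff} to the indicator of $\{\abs u>2t\}$ and sum over $u\in\mathcal A_{r(t)}$. This gives $\E\exp\big(\frac m2\Delta_t-r(t)\log(4N)\big)\le1$ for every $t$. Averaging over $t$ and using Jensen's inequality, we get
\[
\E\exp\Big(\frac{m\Delta}{2K^2}-\bar r\log(4N)\Big)\le1.
\]
The second bound of Lemma \ref{lem:chernoff} gives $\E\exp\big(m(\nu_m\abs{\psi_j}^2-2)/K^2\big)\le1$ for every $j$. By Markov's inequality and the assumption on $m$, the probability that \eqref{eq:good} fails is at most
\[
(4N)^{\bar r}e^{-2m/(K^2R)}+Ne^{-m/K^2}\le(4N)^{\bar r+1}e^{-2m/(K^2R)}\le e^{-m/(K^2R)}.
\]
From now on the sample points are fixed and satisfy \eqref{eq:good}.

\medskip\noindent\emph{Step 2: Maurey's approximation.}
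By homogeneity we may assume $\norm{\mathbf x}_1=1/\sqrt2$. Then $\sum_j(\abs{\operatorname{Re}x_j}+\abs{\operatorname{Im}x_j})\le1$, so $f=\sum_jx_j\psi_j$ lies in the convex hull of $\mathcal A$. Thus $f=\E X$ for a random element $X$ of $\mathcal A$. Let $f_r\in\mathcal A_r$ be the average of $r$ independent copies of $X$. In the rest of the proof, $\E$ and $\Prob$ refer only to $X$ and its copies.

The function $W=\E\abs X^2$ is a convex combination of the $\abs{\psi_j}^2$, so \eqref{eq:good} gives $(\nu+2\nu_m)W\le7$. We claim that, at every point of the domain,
\begin{equation}\label{eq:maurey}
\int_0^K\Prob\big(\abs{f_{r(t)}-f}>t\big)\,2t\dd t\le\frac{2W}{R}.
\end{equation}
The levels with $r(t)=R$ contribute at most $\E\abs{f_R-f}^2\le W/R$. At any other level $r(t)\ge16qK^2/t^2$, so Markov's inequality and Lemma \ref{lem:moment} give
\[
\Prob\big(\abs{f_{r(t)}-f}>t\big)\le\Big(\frac{4q}{r(t)\,t^2}\Big)^qK^{2q-2}\,W\le\frac{W}{4^qK^2}\le\frac{W}{RK^2}.
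\]
These levels therefore also contribute at most $W/R$, which proves \eqref{eq:maurey}.

\medskip\noindent\emph{Step 3: comparison of level sets.}
Let $E_t=\{\abs{f_{r(t)}-f}>t\}$. By the triangle inequality,
\[
\{\abs f>3t\}\subset\{\abs{f_{r(t)}}>2t\}\cup E_t,\qquad\{\abs{f_{r(t)}}>2t\}\subset\{\abs f>t\}\cup E_t.
\]
Since $f_{r(t)}\in\mathcal A_{r(t)}$, the definition of $\Delta_t$ yields
\[
\nu\{\abs f>3t\}\le2\nu_m\{\abs f>t\}+\Delta_t+(\nu+2\nu_m)(E_t).
\]
Take expectations and integrate against $2t\dd t$ over $(0,K]$. Using $\abs f\le K$, Fubini's theorem, \eqref{eq:maurey} and \eqref{eq:good}, we obtain
\[
\frac19\,\nu\abs f^2\le2\nu_m\abs f^2+\Delta+\frac2R(\nu+2\nu_m)W\le2\nu_m\abs f^2+\frac{18}R.
\]
Here $\nu\abs f^2=\norm{\mathbf x}_2^2$, $\nu_m\abs f^2=\norm{\boldsymbol\Psi\mathbf x}_2^2/m$ and $1=2\norm{\mathbf x}_1^2$. Hence
\[
\norm{\mathbf x}_2^2\le\frac{18}m\norm{\boldsymbol\Psi\mathbf x}_2^2+\frac{18^2}{R}\norm{\mathbf x}_1^2,
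\]
which implies \eqref{eq:lower}.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Apply Proposition \ref{prop:lower} with $R=72^2s$ to the BOS of Proposition \ref{prop:wigner}, whose sampling matrix is $\boldsymbol\Psi=(4\pi^3)^{1/2}\,\mathbf{PA}$. The condition on $m$ follows from \eqref{eq:m} if $C$ is large enough. So, with the stated probability and $c=1/(10\cdot72^2)$,
\begin{equation}\label{eq:final}
\norm{\mathbf x}_2\le\sqrt{\frac{72\pi^3}m}\,\norm{\mathbf{PAx}}_2+\frac{\norm{\mathbf x}_1}{4\sqrt s}\qquad\text{for all }\mathbf x\in\mathbb C^N.
\end{equation}
Take $\mathbf x=\mathbf g^\#-\mathbf g$. The vector $\mathbf g$ is feasible, since $\norm{\mathbf P\boldsymbol\eta}_2\le\sqrt m\,\epsilon$. Therefore $\norm{\mathbf{PAx}}_2\le2\sqrt m\,\epsilon$ and $\norm{\mathbf g+\mathbf x}_1\le\norm{\mathbf g}_1$. Choose $S\subset[N]$ with $\abs S\le s$ and $\norm{\mathbf g_{S^c}}_1=\sigma:=\sigma_s(\mathbf g)_1$. Then
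\[
\norm{\mathbf g_S}_1+\sigma\ge\norm{\mathbf g+\mathbf x}_1\ge\norm{\mathbf g_S}_1-\norm{\mathbf x_S}_1+\norm{\mathbf x_{S^c}}_1-\sigma,
\]
so $\norm{\mathbf x}_1\le2\norm{\mathbf x_S}_1+2\sigma\le2\sqrt s\,\norm{\mathbf x}_2+2\sigma$. Inserting both bounds into \eqref{eq:final} gives
\[
\norm{\mathbf x}_2\le2\sqrt{72\pi^3}\,\epsilon+\frac12\norm{\mathbf x}_2+\frac{\sigma}{2\sqrt s}.
\]
The theorem follows, since $4\sqrt{72\pi^3}<190$.\qed

\end{document}
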